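# On the Universality of Persistent Homology: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order message passing separates all graphs on $n$ vertices only if it uses tuples of length $\Omega(n)$. We ask how far persistent homology lowers this threshold. Our networks interleave $k$-FWL updates with one-dimensional persistence diagrams, over prime fields, of Vietoris–Rips filtrations computed from the current colours. On simplicial complexes of any fixed dimension at least two, the least order at which such networks separate all $n$-vertex inputs is $n^{1/2+o(1)}$. For graphs, it lies between $n^{1/3-o(1)}$ and $n^{1/2+o(1)}$. The same bounds hold for the invertible-map test of finite model theory.

## 1 Introduction

Persistent homology is often added to graph networks to overcome the limits of message passing [12, 15, 16]. Ballester and Rieck [2] showed that suitable filtrations are at least as expressive as the folklore Weisfeiler–Leman test $k$-FWL, and asked which filtrations go beyond it. Behind this lies a quantitative question: how much does topology gain in the worst case?

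A natural measure is the order at which a model becomes *universal*, meaning that it separates all non-isomorphic inputs of a given size. For $k$-FWL, this order is linear in the number of vertices [6]. It remains linear for the integer affine relaxations of isomorphism [5].

**Contributions.** We prove that persistent homology lowers the universal order to $n^{1/2+o(1)}$ for graphs, simplicial complexes of fixed dimension, and all relational structures of fixed arity. We prove a matching lower bound for two-dimensional complexes, which holds for all filtrations in our model and all coefficient fields. For graphs, our lower bound is $n^{1/3-o(1)}$. The results also answer a question of Dawar, Grädel and Lichter [8] about the dimension required by the invertible-map test.

**Guide for readers.** Section 2 defines the networks. Section 3 describes the information their filtrations provide, and Section 4 states the main theorems. Appendix A credits earlier ideas, Appendix B lists the group theory we use, and Appendix C contains all proofs.

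## 2 Background & Notation

Fix $c\ge2$. A *structure* on a set $V$ assigns a label to each tuple in $V^c$. Graphs are structures with $c=2$, and simplicial complexes of dimension at most $c-1$ are structures as well. Throughout, $|V|=n$ is sufficiently large, $\lambda=\log_2n$, and constants may depend on $c$.

A *measure* is a field-valued function on a finite set, and its *mass* is the sum of its values. Marginals and expectations are the usual sums. For a measure $\mu$ on maps $V\to V'$ and a partial map $t$, we write $\mu[t]$ for the mass of the maps extending $t$.

Compatible marginals on all sets of at most $k$ coordinates always come from a measure on all maps. Indeed, fix a default value. The indicators of the partial maps avoiding it form a basis of all functions, so their expectations can be prescribed freely.

**Definition 1 (Persistence network).** A network of *order* $k$ colours $k$-tuples of vertices, starting from their isomorphism types. Shorter tuples are padded by repeating their last entry. Put $\ell=\lfloor k/3\rfloor$.

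A *filter* consists of a prime field, a number $N$ of channels, and a function $\delta$ that maps a colour and two channels to a value in $[1,2]$. Given the current colouring $\chi$ and $\mathbf u\in V^\ell$, it defines a metric on $V^\ell\times[N]$. Distinct points $(\mathbf v,i)$ and $(\mathbf w,j)$ have distance
$$\max\{\delta(\chi(\mathbf{uvw}),i,j),\ \delta(\chi(\mathbf{uwv}),j,i)\}.$$
The filter returns the one-dimensional Vietoris–Rips persistence diagram of this space.

A *layer* has finitely many filters. The new colour of a tuple records its $k$-FWL update, the colours of its rearrangements (allowing repetitions), and the diagrams obtained by taking its first $\ell$ entries as $\mathbf u$. The output of a network is the multiset of its final colours.

Networks are invariant under isomorphism. Without filters, they have exactly the power of $k$-FWL.

**Definition 2 (Universal order).** We write $\kappa_c(n)$ for the least order of a network that separates all non-isomorphic simplicial complexes with $n$ vertices and dimension at most $c-1$.

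## 3 Properties of Filtrations

If no network separates two structures, their partial isomorphisms are consistent modulo every prime, in the following sense.

**Definition 3 (Systems).** A *weak $k$-system* is a family $\mathcal S$ of partial maps $V\to V'$ of size at most $k$ that contains the empty map and is closed under restriction. Moreover, for each $s\in\mathcal S$ and prime $p\le n$, there must be an $\mathbb F_p$-valued measure $\mu$ of mass one with
$$\mu[t]=0\quad\text{whenever } |s|+|t|\le k \text{ and } s\cup t\notin\mathcal S.$$

A *$k$-system* between structures $G$ and $G'$ is a colouring of the tuples of length at most $k$ in both. The two empty tuples have the same colour, and:

1. tuples of equal colour have the same isomorphism type;
2. they keep equal colours when their entries are permuted, repeated or deleted in the same way;
3. if shorter than $k$, their one-point extensions have the same multiset of colours;
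4. the maps from tuples of $G$ to equally coloured tuples of $G'$ form a weak $k$-system.

**Proposition 1.** *For every finite family of $n$-vertex structures, there is a network of order $3k$ such that any two members with equal outputs admit a $k$-system. For a pair, this network can be built and evaluated in time $n^{O(k)}$.*

Call $\Gamma\le\mathrm{Sym}(V)$ *closed* if it is the automorphism group of a structure. A partial map is *$\Gamma$-real* if it extends to an element of $\Gamma$. Our central technical result is that reality propagates from small partial maps to larger ones.

**Proposition 2.** *There is $\Lambda=n^{o(1)}$, with $\Lambda\ge\lambda$, such that the following holds for $r=\lceil\Lambda\sqrt n\rceil$. Let $\Gamma$ be closed and let $\mathcal S$ be a weak $k$-system from $V$ to itself. If its members of size at most $r$ are $\Gamma$-real, then so are those of size at most $k/\Lambda-r$.*

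The proof first removes the large alternating composition factors of $\Gamma$, using maps that inspect only $n^{o(1)}$ vertices per output value. It then treats the primes separately and rounds each measure inside a $p$-group.

## 4 Beyond the Weisfeiler–Leman Hierarchy

**Theorem 1.** *There is $k=n^{1/2+o(1)}$ such that any two $n$-vertex structures admitting a $k$-system are isomorphic. Hence $\kappa_c(n)\le n^{1/2+o(1)}$ for every fixed $c\ge2$.*

In particular, colour refinement and persistence computations decide isomorphism in time $\exp(n^{1/2+o(1)})$. Groups occur only in the analysis.

**Theorem 2.** *We have $\kappa_3(n)\ge n^{1/2-o(1)}$ and $\kappa_2(n)\ge n^{1/3-o(1)}$. Consequently,*
$$\kappa_c(n)=n^{1/2+o(1)}\qquad\text{for every fixed }c\ge3.$$

The hard inputs encode about $\sqrt n$ sparse equations modulo a power of two of size about $\sqrt n$. A complex stores the solutions of each equation as triangles. Our graph encoding spends vertices on them, which causes the weaker exponent.

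The *invertible-map test* of dimension $k$ is equivalence in $k$-variable infinitary logic with all linear-algebraic operators over finite prime fields [8, Theorem 1].

**Corollary 1.** *The least dimension at which the invertible-map test decides isomorphism of $n$-element structures is $n^{1/2+o(1)}$ for every fixed arity $c\ge3$. For graphs, it lies between $n^{1/3-o(1)}$ and $n^{1/2+o(1)}$.*

## 5 Discussion

Persistent homology reduces the universal order quadratically, and on simplicial complexes this is optimal up to a factor $n^{o(1)}$. One-dimensional diagrams already attain the same exponent as arbitrary linear algebra over prime fields. The construction feeds diagrams back into later filtrations and uses all primes up to $n$.

These results concern expressivity. The networks are large, and we make no claim about training them. The exact exponent for graphs remains open within $[1/3,1/2]$.

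## A Extended Literature Review

No fixed dimension of the invertible-map test decides isomorphism [8, 18]. The bound obtained there is sublogarithmic, and [8] asks whether it can be strengthened. We know of no published sublinear upper bound. Definition 3 is a modular variant of cohomological equivalence [21], which also fails at every fixed level [13].

Affine relaxations for nilpotent groups are studied in [3, 23]. Zhuk's general bound is linear in the domain size, which here would be the order of a group. Lemma 4 needs a bound linear in its permutation degree. It uses polynomial coordinates in the tradition of Jennings, Kaloujnine and Lazard.

Lemma 1 adapts Moore's filling of horns in simplicial groups, and can be seen as a non-abelian counterpart of the regularity bounds in [7]. Lemma 3 uses classical ideas of Hall and Wielandt. The recursion for Theorem 1 follows Luks [19], and its alternative between splitting and symmetry is inspired by Babai [1].

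Theorem 2 uses equations modulo powers of two, as in [18], and treats the other characteristics by semisimplicity, as in [9]. Beame and Riis [4] obtained the measures of Lemma 5 for sets of quadratic size. We obtain linear size from the periodicity idea in [14]. Lemma 6 is closely related to Razborov's pigeonhole bound [22], and the routing uses Clos networks.

## B A Primer in Permutation Groups

Groups act on the left. A *base* is a set with trivial pointwise stabiliser, and $\Gamma$ always has one of size at most $\log_2|\Gamma|$. The *top action* on a non-trivial orbit is the primitive action on a chosen system of maximal blocks. An action on $\Omega$ is *giant* if its image contains $\mathrm{Alt}(\Omega)$. Put $m_0=2^{\lceil\sqrt\lambda\rceil}$.

**(F1)** [20] Apart from four Mathieu groups, a primitive group of degree $d$ either has order less than $d^{1+\log_2d}$, or lies between $A_m^e$ and $S_m\wr S_e$ with $d=\binom mj^e$. For $d\le n$, it therefore has a base of size $O(\lambda^2)$ or $O(m\lambda+\lambda^2)$, respectively. This result uses the classification of finite simple groups.

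**(F2)** [10, Theorem 5.2A] Suppose $\Gamma\le\mathrm{Sym}(V)$ has a giant action on $\Omega$, with $|\Omega|=m\ge m_0$. Each $a\in V$ has a unique *support* $\operatorname{supp}(a)\subseteq\Omega$ of size $j\le\lambda$ such that $\Gamma_a$ preserves it and its image contains $\mathrm{Alt}(\Omega\setminus\operatorname{supp}a)$. Moreover, $\binom mj\le n$.

**(F3)** [1, Unaffected Stabilizer Theorem] Consider a giant action of degree greater than $\max(8,2+\lambda)$. The pointwise stabiliser of all vertices whose individual stabilisers act as giants also acts as a giant.

Write $V[X]=\{a:\operatorname{supp}a\subseteq X\}$. Suppose $|X|\le m/2$, and apply (F3) to the pointwise stabiliser of $X$. The subgroup fixing $X$ and $V[X]$ pointwise is then giant on $\Omega\setminus X$.

**(F4)** [17] A non-abelian simple subnormal subgroup either lies in a given subnormal subgroup or centralises it. A finite solvable group factors as $Q_pP_p$, with $P_p$ a Sylow $p$-subgroup and $Q_p$ a Hall $p'$-subgroup. Every subnormal subgroup $K$ then equals $(K\cap Q_p)(K\cap P_p)$.

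## C Theorems & Proofs

Members of a weak $k$-system extend to any larger domain of size at most $k$, because the measures have mass one. *Pinning* $s\in\mathcal S$ means passing to the weak $(k-|s|)$-system
$$\{t: |t|\le k-|s|,\ s\cup t\in\mathcal S\}.$$
We pin a $k$-system by prefixing all tuples with the domain or image of $s$.

### C.1 Proof of Proposition 1

Run layers without filters until the joint colouring $\chi$ of the family is stable. Fix a member $G$, an order on its vertex set $V$, a tuple $\mathbf u\in V^k$ and a prime $p\le n$.

For an input on $V'$ and $\mathbf w\in(V')^k$, call a partial map $t$ of size at most $k$ *admissible* if $\chi(\mathbf{ua})=\chi(\mathbf w\,t(\mathbf a))$, where $\mathbf a$ lists its domain in order. Take an unknown $y_t$ for each admissible $t$, read all others as zero, and consider over $\mathbb F_p$ the equations
$$y_\emptyset=1,\qquad y_t=\sum_{b\in V'}y_{t\cup\{a\mapsto b\}}\quad(|t|<k,\ a\notin\operatorname{dom}t).\tag{1}$$

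We build a filter that detects solvability. Take a wedge with one loop per equation. For each unknown, attach a disc along the loops of the equations containing it, with the corresponding signs. Apart from the first equation, these are indexed by vertices $a\in V$, so the order on $V$ fixes the attaching word.

Call this complex $K$, and obtain $K^+$ by attaching a further disc to the first loop. Then (1) is solvable exactly when $H_1(K;\mathbb F_p)\to H_1(K^+;\mathbb F_p)$ is injective.

Triangulate the cells by a fixed rule and subdivide barycentrically, so that both complexes are flag. Each vertex is named by a tuple $t(\mathbf a)$ and one of $n^{O(k)}$ channels. Represent it by all points of that channel whose tuple begins with $t(\mathbf a)$. Use distance

- $1$ for representatives of equal vertices or of vertices adjacent in $K$;
- $3/2$ for the additional edges of $K^+$;
- $2$ otherwise.

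These distances depend only on colours and channels. Duplicated vertices and isolated points do not affect $H_1$. Hence the diagram contains $(1,3/2)$ exactly when (1) is unsolvable.

Add a layer with all these filters, and repeat the whole procedure until no colour class splits. For a pair, this takes time $n^{O(k)}$. Stability and equality of outputs give conditions 1–3 of Definition 3.

On $(G,\mathbf u)$, system (1) is solved by the indicator of $t\subseteq\mathrm{id}$. It is therefore solvable whenever $\chi(\mathbf w)=\chi(\mathbf u)$. A solution is a compatible family of marginals, and gives the measure required for $\mathbf u\mapsto\mathbf w$. The same measure serves for the empty map. ∎

### C.2 Local lifts of large symmetric groups

Let $\Omega$ be a set divided into *sorts*. Suppose each vertex of a structure $A$ has a support in $\Omega$ of size at most $t$, and write $A[X]$ for the substructure on $V[X]$. Put $h=ct$, and fix an *anchor* $B\subseteq\Omega$ with $h^2$ points of each sort.

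Call $A$ *exchangeable* if the following holds whenever $|X|\le|B|+h$ and $u,v\notin X$ have the same sort. There is an isomorphism $A[X+u]\to A[X+v]$ that fixes $V[X]$ pointwise and replaces $u$ by $v$ in supports.

A *lift* of a sort-preserving injection $\iota:W\to\Omega'$ is an isomorphism $A[W]\to A'[\iota W]$ that transforms supports by $\iota$.

**Lemma 1.** *Let $A,A'$ be exchangeable, and let $g$ be a lift of $\iota:W\to\Omega'$ with $W\supseteq B$. For every sort-preserving bijection $\pi:\Omega\to\Omega'$ extending $\iota$, the map $g$ extends to a lift $g_\pi$ of $\pi$. These lifts can be chosen so that $g_\pi(a)$ depends only on the restriction of $\pi$ to $\operatorname{supp}a$.*

*Proof.* We first prove an amalgamation property. Let $X=\{u_1,\dots,u_j\}$ be non-empty and disjoint from $C$, with $|C\cup X|\le|B|+h$. Suppose $C$ has at least $\sum_{i=j}^h i$ points of each sort. Fix an injection on $C\cup X$ and compatible lifts $g_i$ of its restrictions to $C\cup X-u_i$. We claim that these lifts have a common extension to $C\cup X$.

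Use descending induction on $j$. If $j>h$, the supports of any $c$ vertices miss some $u_i$, so the union of the $g_i$ works.

Otherwise, choose distinct $v_i\in C$ of the same sorts as the $u_i$. Put $C_i=C\setminus\{v_1,\dots,v_i\}$ and $Z_i=C_i\cup X-u_i$. Let $\tau_i:A[Z_i+u_i]\to A[Z_i+v_i]$ be an exchange map. We construct lifts $f_i$ on $C_i\cup X$ compatible with $g_1,\dots,g_i$.

Start with $f_1=(\tau_1')^{-1}g_1\tau_1$, where $\tau_1'$ is the corresponding exchange map in $A'$. For $i>1$, the automorphism $\varepsilon=f_{i-1}^{-1}g_i$ of $A[Z_i+v_i]$ preserves supports. It fixes every vertex whose support misses one of $u_1,\dots,u_{i-1}$. So does $\tau_i^{-1}\varepsilon\tau_i$, which also agrees with $\varepsilon$ on $V[Z_i]$. Thus $f_i=f_{i-1}\tau_i^{-1}\varepsilon\tau_i$ works.

Now restore the points $v_i$ one at a time. Each step is an amalgamation problem for $X+v_i$, whose data are the current lift and restrictions of $g_1,\dots,g_j$. The induction hypothesis solves it, proving the claim.

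Finally, choose lifts on $B\cup X$ for all $X\subseteq\Omega\setminus B$ of size at most $h$, one for each possible restriction of $\pi$. Proceed by increasing $|X|$, using $g$ if $X\subseteq W$ and the claim otherwise. The union of the lifts belonging to $\pi$ is $g_\pi$. ∎

By (F3), a structure is exchangeable over any giant action of degree at least $m_0$ of a group of its automorphisms.

Call a group *small* if all its composition factors have order less than $m_0!/2$. This class is closed under subgroups, quotients and extensions.

**Lemma 2.** *There is an integer $\Lambda_1=n^{o(1)}$ with the following property. Let $\Gamma$ be closed, and let $\mathcal S$ be a weak $k$-system that is $\Gamma$-real up to size $r\ge2\Lambda_1$. Then there are a small closed subgroup $H$ and a weak $\lfloor k/\Lambda_1\rfloor$-system $\mathcal S'$ that is $H$-real up to size $r/\Lambda_1$. If $\mathcal S'$ is $H$-real up to size $K\le k/\Lambda_1$, then $\mathcal S$ is $\Gamma$-real up to size $K$.*

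*Proof.* We describe one round, which loses a factor $L=O(\lambda^3)$, and then bound the number of rounds.

Let $N$ be the least normal subgroup with small quotient, and assume $N\ne1$. It has no non-trivial small quotient. Every composition factor of a permutation group occurs in a primitive group of no larger degree. By (F1), the simple quotients of $N$ are therefore alternating of degree at least $m_0$.

Let $M$ be the intersection of the maximal normal subgroups of $N$, so that $N/M=\prod_j\mathrm{Alt}(\Omega_j)$. Identify the points of $\Omega_j$ with their stabilisers. Then $\Gamma$ acts on $\Omega=\bigsqcup_j\Omega_j$ by conjugation.

The action of $N$ on $\Omega_j$ defines supports $\operatorname{supp}_j$, whose union $\operatorname{supp}$ is $\Gamma$-equivariant. We have $|\operatorname{supp}a|\le\lambda$, since a support of size $i$ has at least $2^i$ images under $N$. By (F3), each $\Omega_j$ meets some support. Moving that support by $N$ shows that every $u\in\Omega$ has *witnesses* $a,a'$ with
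$$\operatorname{supp}a\setminus\operatorname{supp}a'=\{u\}.$$

*Local sections.* Order each $\Omega_j$, and take initial segments $B_j$ of equal size $O(\lambda^2)$ as anchors. Apply Lemma 1 over $\Omega_j$ to the identity on the vertices with $\operatorname{supp}_j\subseteq B_j$. It gives $g_\pi\in\Gamma$ for each $\pi\in\mathrm{Sym}(\Omega_j)$ fixing $B_j$ pointwise. This element fixes each point outside $\Omega_j$, because its witnesses can be chosen with $\operatorname{supp}_j\subseteq B_j$.

For general $\pi\in\mathrm{Sym}(\Omega_j)$, choose $e\in N$, depending only on $\pi|_{B_j}$, that agrees with $\pi$ on $B_j$. We require that $e$ fix $\Omega\setminus\Omega_j$ and all vertices with empty $\operatorname{supp}_j$. This is possible because the stabiliser of those vertices is normal in $N$ and, by (F3), covers the factor $\mathrm{Alt}(\Omega_j)$. Put $\sigma_j(\pi)=e\,g_{e^{-1}\pi}$.

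Multiplying these elements in a fixed order gives $\sigma(\pi)\in\Gamma$ inducing any prescribed $\pi\in\prod_j\mathrm{Sym}(\Omega_j)$. The value $\sigma(\pi)(a)$ depends only on the restriction of $\pi$ to
$$W_a=\operatorname{supp}a\ \cup\bigcup_{\operatorname{supp}_ja\ne\emptyset}B_j.$$

*Retraction.* Let $H$ consist of the elements that map each $\Omega_j$ to its image in an order-preserving way. It is closed, since we can label each pair of witnesses by the position of its point.

Each $x\in\Gamma$ acts on $\Omega$ as $\pi\theta$, with $\pi\in\prod_j\mathrm{Sym}(\Omega_j)$ and $\theta$ order-preserving in this sense. Put $\rho(x)=\sigma(\pi)^{-1}x\in H$.

Let $U_a$ consist of $a$ and witnesses for all points of $W_a$, so that $|U_a|\le L$. The restriction $x|_{U_a}$ determines $\theta$ on $W_a$ and $\pi$ on $\theta W_a$. It therefore determines $\rho(x)(a)$, the unique vertex with support $\theta(\operatorname{supp}a)$ that $\sigma(\pi)$ sends to $x(a)$. Extend this rule arbitrarily to all maps on $U_a$.

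*The new system.* Write $U_I=\bigcup_{a\in I}U_a$. Let $\mathcal S'$ consist of the maps $\rho(s)|_I$ with $|I|\le k/L$ and $s\in\mathcal S$ defined on $U_I$. Pushing the measures forward by $\rho$ shows that this is a weak system. It is $H$-real up to size $r/L$.

Conversely, let $s\in\mathcal S$ have domain $U_I$. Each $s|_{U_a}$ prescribes part of $\pi$. Any two prescriptions come from one permutation, because $s|_{U_a\cup U_{a'}}$ is real. Hence all of them extend to one $\pi$. If $y\in H$ extends $\rho(s)|_I$, then $\sigma(\pi)y$ extends $s|_I$.

*Termination.* Since $H\cap N=M$, the group $H/M$ is small. The next round's $N$ therefore lies in $M$.

On each non-trivial orbit, the group induced by $N$ has some $\mathrm{Alt}(\Omega_j)$ as a quotient. By (F3), the vertices of that orbit have non-empty supports. So $M$ divides the orbit into at least $m_0$ orbits of equal size. There are thus at most $\sqrt\lambda$ rounds, and $L^{\lceil\sqrt\lambda\rceil}=n^{o(1)}$. ∎

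### C.3 Separating the primes

**Lemma 3.** *For a finite group $\Gamma$ and each prime $p$ dividing its order, there are a $p$-subgroup $P_p$ and a map $\varphi_p:\Gamma\to P_p$ with the following properties.*

1. *For every subnormal $K$, we have $\varphi_p(xK)\subseteq\varphi_p(x)K$.*
2. *Suppose cosets $x_aK_a$ of subnormal subgroups meet pairwise. If $\bigcap_a\varphi_p(x_a)K_a\ne\emptyset$ for every $p$, then $\bigcap_ax_aK_a\ne\emptyset$.*

*Proof.* We use induction on $|\Gamma|$ and also arrange that $\varphi_p$ fixes $P_p$ pointwise. By property 1, a common element in the hypothesis of property 2 can then be replaced by its image in $P_p$.

If $\Gamma$ is solvable, write $x=q\varphi_p(x)$ with $q\in Q_p$. For $u=\varphi_p(x)$ and $g\in K$, we have $xg=q(ugu^{-1})u$. Factoring $ugu^{-1}$ inside $uKu^{-1}$ by (F4) gives property 1.

The map $(\varphi_p)_p:\Gamma\to\prod_pP_p$ is injective because $\bigcap_pQ_p=1$, so it is bijective. It sends $xK$ into $\prod_p\varphi_p(x)(K\cap P_p)$, and onto this set by counting. This gives property 2.

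Otherwise, take a non-abelian chief factor $N/M=T_1\times\dots\times T_e$. The preimage of $T_j$ has a least normal subgroup $E_j$ covering $T_j$, since the commutator of two such subgroups is another. By uniqueness, $E_j$ is normal in $N$. Uniqueness along a subnormal chain also shows that $E_j$ lies in every subnormal subgroup covering $T_j$. By (F4), each subnormal subgroup of $\Gamma$ thus contains $E_j$ or centralises $T_j$.

Fix a prime dividing $|T_1|$. Let $Z$ be the set of choices $z=(z_j)$ of one Sylow subgroup for this prime in each $T_j$. The stabiliser $H$ of a fixed $z^0\in Z$ is a proper subgroup. Choose $\sigma_j(z_j)\in E_j$ taking $z_j^0$ to $z_j$, with $\sigma_j(z_j^0)=1$. Put
$$\sigma(z)=\prod_j\sigma_j(z_j),\qquad \rho(x)=\sigma(xz^0)^{-1}x\in H.$$
If $K'$ is subnormal and $z_j=z_j'$ whenever $E_j\not\le K'$, then
$$\sigma(z')\sigma(z)^{-1}\in K'.\tag{2}$$
Indeed, the two products agree modulo the normal subgroup of $N$ generated by those $E_j$ that lie in $K'$.

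For $K'=xKx^{-1}$ and $E_j\not\le K'$, the coordinate $(xz^0)_j$ is constant on $xK=K'x$. So (2) gives $\rho(xK)\subseteq\rho(x)K$. Composing $\rho$ with the maps for $H$ proves property 1.

For property 2, the cosets $\rho(x_a)(K_a\cap H)$ meet pairwise. By induction, they have a common element $y$. For every $a$ and every $j$ with $E_j\not\le x_aK_ax_a^{-1}$, prescribe $z_j=(x_az^0)_j$. These prescriptions agree because the original cosets meet pairwise. For any $z$ satisfying them, (2) gives $\sigma(z)y\in x_aK_a$ for all $a$. ∎

### C.4 Rounding in $p$-groups

A function of a map $y$ has *degree* at most $d$ if it is a sum of functions that each depend on at most $d$ values of $y$.

**Lemma 4.** *Let $P_i\le\mathrm{Sym}(O_i)$ be $p$-groups with $|O_i|\le d$. Consider constraints $y_e\in Y_e$, where $y_e$ lists some components of $y$ and $Y_e$ is a coset in the corresponding product of the $P_i$. Suppose an $\mathbb F_p$-valued measure of mass one on $\prod_iO_i^{O_i}$ satisfies*
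$$\mathbb E[f(y_e)h(y)]=0$$
*whenever $f$ vanishes on $Y_e$ and $h$ has degree at most $d$. Then some $y\in\prod_iP_i$ satisfies all constraints.*

*Proof.* **Coordinates.** For tuples of unitriangular matrices, give an entry *weight* $w$ if its distance from the diagonal is $w$. Weights add in monomials. Call a unitriangular matrix function *graded* if its entries of weight $w$ are polynomials of weight at most $w$. Graded functions are closed under products, inverses and composition.

Let $L$ be a group of such tuples, and let $L_w$ be the subgroup whose entries of weights $1,\dots,w-1$ vanish. The quotient $L_w/L_{w+1}$ is central in $L/L_{w+1}$, and the entries of weight $w$ identify it with a vector space. Choose elements $g_j\in L_{w_j}$ that together give a basis of each quotient.

There are polynomials $t_j$ of weight at most $w_j$ such that
$$R_L(x)=\prod_jg_j^{t_j(x)}\tag{3}$$
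is graded and equals $x$ for $x\in L$. Exponents are read in $\{0,\dots,p-1\}$.

To construct them, let $R$ be the partial product over $w_j<w$. Inductively, $R(x)^{-1}x\in L_w$ for $x\in L$. Read the next exponents linearly from its entries of weight $w$, extending these linear forms arbitrarily. Centrality allows the new factors to be inserted in their places. They are graded because $g^t=\sum_{i<p}\binom ti(g-1)^i$.

**Orbits.** Suppose $L$ acts linearly on a filtered space $M=M_0\supseteq\dots\supseteq M_d=0$, with $(g-1)M_a\subseteq M_{a+w}$ for $g\in L_w$. Let $v,v'\in M$. Suppose a measure of mass one on $L$ satisfies
$$\mathbb E[h(x)(xv-v')]=0\quad\text{for all }h\text{ of weight at most }d.\tag{4}$$
We claim that $v'\in Lv$.

If not, translate $v$ and the measure so that $v'-v\in M_b$ with $b<d$ as large as possible. Put $L^a=\{g:gv-v\in M_a\}$ for $a\le d$, and $L^{d+1}=1$. For $a<d$, the map $g\mapsto gv-v$ is a homomorphism $L^a\to M_a/M_{a+1}$ with kernel $L^{a+1}$.

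Choose the bases in (3) adapted to the images of the groups $L^a\cap L_w$. Thus $g_j\in L^{a_j}\cap L_{w_j}$, and the elements with $(a_j,w_j)=(a,w)$ extend a basis of the image of $L^{a+1}\cap L_w$. Put $u_j=g_jv-v$.

For $a<d$, the vectors $u_j$ with $a_j=a$ are independent modulo $M_{a+1}$. A dependency would give a product of powers of these $g_j$ lying in $L^{a+1}$. Its factors of least weight would then contradict the choice of bases. We may therefore extend the non-zero $u_j$ to a basis adapted to the filtration of $M$. In this basis, a matrix entry from level $a$ to level $a+w$ is given weight $w$.

Telescoping (3) gives $xv-v=\sum_jt_jC_j(x)u_j$, where
$$C_j(x)=\Big(\prod_{i<j}g_i^{t_i}\Big)\sum_{i=1}^{p-1}\frac1i\binom{t_j-1}{i-1}(g_j-1)^{i-1}.$$
Let $C(x)$ send each non-zero $u_j$ to $C_j(x)u_j$ and fix the other basis vectors. Then $C$ is graded, and hence so is $C^{-1}$. By (4),
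$$\mathbb E[C(x)^{-1}](v'-v)=\mathbb E[C(x)^{-1}(xv-v)]=\sum_j\mathbb E[t_j]u_j.$$
The left side is congruent to $v'-v$ modulo $M_{b+1}$. Thus $v'-v$ is congruent to a combination of the $u_j$ with $a_j=b$, and so to $gv-v$ for some $g\in L^b$. This contradicts the maximality of $b$.

**Application.** Choose bases of the spaces $\mathbb F_p^{O_i}$ in which the $P_i$ are unitriangular, and write $Y_e=H_ez_e$ for subgroups $H_e$. Let $L=\prod_eH_e\times\prod_iP_i$.

Let $M$ consist of families of triangular matrices $m_{e,i}$, one for each component $i$ of each constraint $e$. Filter it by distance from the diagonal, and let $(l,y)\in L$ act by $m_{e,i}\mapsto l_{e,i}m_{e,i}y_i^{-1}$. Put $v=(z_{e,i})$ and $v'=(1)$. The constraints are satisfiable exactly when $v'\in Lv$.

For an arbitrary $y\in\prod_iO_i^{O_i}$, let $\hat y_i$ be the unitriangular matrix with the same entries of positive weight as the linear map induced by $y_i$. These entries have degree one. Push the measure forward by
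$$x(y)=\big((R_{H_e}(\hat y_ez_e^{-1}))_e,\ (R_{P_i}(\hat y_i))_i\big)\in L.$$
Polynomials of weight at most $d$ in $x(y)$ have degree at most $d$ in $y$. Component $(e,i)$ of $x(y)v-v'$ depends only on $y_e$ and vanishes on $Y_e$. Hence (4) holds. ∎

### C.5 Proof of Proposition 2

Take $\Lambda=\Lambda_1m_0\lambda^3$, and let $K\le k/\Lambda-r$. By Lemma 2, we may assume that $\Gamma$ is small, that the system has order at least $\lfloor m_0\lambda^3(K+r)\rfloor$, and that it is real up to size $m_0\lambda^3\sqrt n$. By (F1), every top action of a subgroup of $\Gamma$ has a base of size at most $b=O(m_0\lambda)$.

Let $s$ be a member with domain $I$, where $|I|\le K$.

We first make the orbits short. While the current group has an orbit longer than $\sqrt n$, fix one vertex in each block of a base of its top action. This decreases $\sum_a\log_2|\text{orbit of }a|$ by at least $\sqrt n$. So the process fixes a set $U$ of at most $b\lambda\sqrt n$ vertices.

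Extend $s$ to $U$, translate the system by an element of $\Gamma$ so that $s|_U$ is the identity, and pin $s|_U$. Replace $\Gamma$ by the pointwise stabiliser of $U$. This group is closed and has orbits of size at most $\sqrt n$. The system remains real up to size $c\sqrt n+2b\lambda$.

For a vertex $a$, repeatedly pass to the kernel of the top action on the orbit of $a$. After at most $\lambda$ steps, we reach a subnormal subgroup $K_a$ fixing $a$. It contains the pointwise stabiliser of a set $U_a$ of at most $b\lambda$ vertices in the $\Gamma$-orbit of $a$. We add $a$ to $U_a$, enlarging $b$ if necessary.

Extend $s$ to $\bigcup_{a\in I}U_a$, and choose $x_a\in\Gamma$ agreeing with it on $U_a$. The cosets $x_aK_a$ meet pairwise. It suffices to show that they all meet.

Fix $p$. By Lemma 3, $\varphi_p(x)(a)$ depends only on $x|_{U_a}$. Extend this rule to arbitrary maps $x$, with values in the orbit of $a$, and push forward the measure belonging to $s$. Consider the following coset constraints:

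- on every union of at most $c$ orbits, $y$ agrees with an element of $P_p$;
- for $a\in I$, on the orbit of $a$, it agrees with an element of $\varphi_p(x_a)(K_a\cap P_p)$.

A constraint holds whenever $x$ is real on the orbits concerned and agrees there with $s$. Each product $fh$ in Lemma 4 is therefore a combination of indicators of partial maps $t$ with $|t|\le(c+b\lambda)\sqrt n$ and $s\cup t$ outside the system. The order of the system is large enough for all their expectations to vanish.

Lemma 4 gives a solution $y$. It lies in $\Gamma$ because $\Gamma$ is closed, and hence it lies in every $\varphi_p(x_a)K_a$. Lemma 3 finishes the proof. ∎

### C.6 Proof of Theorem 1

Fix a $k$-system between $G$ and $G'$. Call a pair of structures $(A,A')$ on the same vertex sets *solved* if every member of size at most $r$ extends to an isomorphism $A\to A'$.

Let $R$ be a sufficiently large multiple of $r\lambda$, and put $k_0=\Lambda(R+2r)$. If $k\ge k_0$, Proposition 2 shows that members of size up to $R+r$ extend as well. Pinning at most $R$ vertices and labelling them individually therefore keeps a pair solved.

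**Claim.** *Let $(A,A')$ be solved and $\Gamma=\mathrm{Aut}(A)$. Let $F=O_1\times\dots\times O_c$ be a product of non-empty $\Gamma$-invariant sets. Obtain $\hat A$ by adding the labels of $G$ on $F$, and define $\hat A'$ correspondingly. If $k\ge k_0+R\log_{4/3}|F|$, then $(\hat A,\hat A')$ is solved.*

Taking constant structures $A,A'$ and $F=V^c$ proves the theorem. We prove the claim by induction on $|F|$, and for equal $|F|$ on $|\Gamma|$.

If $|F|=1$, extend the given member to that tuple and then to an isomorphism. If some $O_i$ is not an orbit, split $F$ into smaller products and add them successively. So assume that all $O_i$ are orbits.

We will repeatedly use the following **splitting step**. Given a member $s$ of size at most $r$, suppose we can pin an extension of size at most $R$ and refine the pair to a solved one whose orbits on some $O_i$ have size at most $\frac34|O_i|$. Adding the resulting smaller products by induction gives an isomorphism $\hat A\to\hat A'$ extending $s$.

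By (F1), pinning a base of a top action achieves this, unless that action is a natural giant of degree at least $10r$. Here we use $r\ge\lambda\sqrt n$ to exclude actions on subsets or products. We may thus assume that each non-trivial $O_i$ has such a top action.

Identify equivalent actions among these, and let $\Omega$ be their disjoint union, with one sort for each. Define $\Omega'$ likewise. A subdirect product of two non-abelian simple groups is full or diagonal, so $\Gamma$ is transitive on the product of any two distinct sorts. Since $r^2>n$, each vertex has at most one support point in $\Omega$.

Let $X\subseteq\Omega$ have size at most $4r$. By (F3), the pointwise stabiliser of $V[X]$ induces all even permutations of each sort outside $X$, while fixing the other sorts. Lemma 1 supplies a transposition as well. This gives:

$(*)$ *If a sort-preserving bijection $\Omega\to\Omega'$ agrees with a member $t$ of size at most $4r$, it is induced by an isomorphism $A\to A'$ extending $t$.*

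Colour a tuple over $\Omega$ or $\Omega'$ by the set of colours of the vertex tuples with those supports. Having the same support is determined by colours, and all points of one sort support equally many vertices. These sets of colours are therefore equal or disjoint, and conditions 2 and 3 of Definition 3 carry over. We only use bounded numbers of such points, possibly together with vertices.

Property $(*)$ provides two ways to finish.

- **Refinement.** Suppose the colours define a non-trivial subset of a sort, a non-trivial partition of a sort into equal parts, or a bijection between two sorts. Partial isomorphisms of such relations extend. By $(*)$, adding the relation keeps the pair solved. It decreases $|\Gamma|$, so induction applies.
- **Splitting.** Suppose that, after pinning at most $r$ vertices, the colours define a subset containing between a quarter and three quarters of a sort. By $(*)$, we can add this subset, even with $s$ pinned as well. The splitting step applies.

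Let $B$ be an anchor for $t=1$. Consider tuples of at most $|B|+c+3$ distinct points. Suppose first that their colours are not determined by their sorts, and let $j$ be the least length at which this fails.

*Case $j=1$.* Refinement applies.

*Case $j=2$.* Take a colour class $E$ of pairs of distinct points with density at most $1/2$ in the product of its sorts. Every relation between two sorts that is defined by colours is biregular.

Suppose such a relation has density in $[1/r,1/2]$. The neighbourhoods of $r$ random points cover more than half of the target sort in expectation. Each covers at most half, so some partial union is suitable for splitting.

We may thus assume that $E$ has density below $1/r$. If its two sorts coincide, add the diagonal to $E$. The relations $E,EE^{-1},EE^{-1}E,\dots$ are defined by colours, and each step multiplies the density by at most $2n/r$. If a density reaches $1/r$, the first such density is at most $1/2$, and splitting applies.

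Otherwise, the components of the bipartite graph $E$ meet both sides in proper subsets. They give either a non-trivial partition into equal parts or a bijection between distinct sorts. Refinement applies.

*Case $j\ge3$.* Fix the first $j-3$ entries. Some colour gives a ternary relation $E(y,z,u)$ whose sets $E(y,z,\cdot)$ cover at most half of the last sort. By minimality of $j$, for any two positions, every pair of distinct available points has the same positive number of completions.

For fixed $u$ and independent uniform $y,z$, let $\delta$ be the probability of $E(y,z,u)$. Then $\delta\ge1/(2n)$, and conditioning on $y$ or on $z$ gives probability at most $2\delta$.

Sample $\lceil\sqrt{2n}\rceil$ points for each of the first two positions, and let $N_u$ count the sampled pairs related to $u$. Then $\mathbb EN_u\ge1$ and $\mathbb EN_u^2\le3(\mathbb EN_u)^2$, so $N_u>0$ with probability at least $1/3$. Again, some partial union is suitable for splitting.

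*The homogeneous case.* Now the colours of these tuples depend only on their sorts. Write $O[X]=V[X]\cap\bigcup_iO_i$. For bounded $|X|$, this set has $O(n/r+1)$ vertices, which is fewer than $r$.

For $|X|\le|B|+c+1$, call $u,v\notin X$ equivalent if they have equal colours after prefixing an enumeration of $O[X]$. By conditions 2 and 3, this depends only on the colour of $(X,u,v)$. On each sort outside $X$, the equivalence therefore has a single class or is discrete, and it behaves in the same way in both structures. If it is ever discrete, pin $O[X]$ and split.

Otherwise, $\hat A$ is exchangeable. Given $X,u,v$, choose a further point $w$ in the sort of $u$. There is a colour-preserving map on $O[X+w+u]$ that fixes $O[X+w]$ and sends $u$ to $v$. It preserves the labels of $G$. Its domain and image have a common partner in $G'$, so it extends to some $g\in\Gamma$.

Choose $\gamma\in\Gamma$ fixing $V[X]$ pointwise and sending $u$ to $w$. Then $g\gamma^{-1}g^{-1}\gamma$ fixes $V[X]$ and agrees with $g$ on $O[X+u]$. It is the required exchange map. The same argument applies to $\hat A'$.

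Finally, given $s$, let $W$ consist of $B$ and the supports of its domain. Pin an extension of $s$ to representatives of $W$. The product $F\cap V[W]^c$ is now invariant and has size at most $\frac34|F|$. Induction gives a lift on $\hat A[W]$ extending $s$. Lemma 1 extends it to an isomorphism $\hat A\to\hat A'$. ∎

### C.7 Proof of Theorem 2

Let $D$ be a large power of two. Measures are $\mathbb F_2$-valued unless stated otherwise.

**Lemma 5.** *There are values $y(M)\in\mathbb F_2$ for the matchings of size less than $D$ between $4D$ sources and $3D$ sinks, with $y(\emptyset)=1$ and the following property. If $|M|<D-1$, then for any unmatched source or sink, the values of the one-pair extensions of $M$ that match it sum to $y(M)$.*

*Proof.* For $N\in\{3D,4D\}$, let $W_N$ be spanned by the words of length $N$ over $\{0,\dots,D-1\}$ with fewer than $D$ non-zero letters. Put $\mathcal A_N=\mathrm{End}_{S_N}(W_N)$. Its orbit basis is indexed by the matrices that count the positions carrying each pair of letters.

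Adding $D$ to entry $(0,0)$ gives an isomorphism $\mathcal A_{3D}\to\mathcal A_{4D}$. Indeed, the structure constants count intermediate words. They depend on that entry $a$ only through binomial coefficients $\binom ai$ with $i<D$, which have period $D$ modulo two.

The algebra $\mathcal A_N$ is the idempotent truncation of the Schur algebra $S(D,N)$ to the highest weights with first part greater than $N-D$. This set is upward closed in the dominance order. We use three standard facts [11, in particular the Appendix]:

- tensor space has both a standard and a costandard filtration;
- such a truncation is quasi-hereditary, with the non-zero truncated standard and costandard modules as its own;
- $\mathrm{Ext}^1$ vanishes from standard to costandard modules.

Our isomorphism matches the weight idempotents and the order on weights. So $W_{3D}$ and $W_{4D}$ have both filtrations over the same algebra. In each, the zero word generates the standard module of highest weight, and the quotient has a standard filtration. The vanishing of $\mathrm{Ext}^1$ gives a homomorphism $T:W_{4D}\to W_{3D}$ preserving the zero word.

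For $M=\{(u_i,v_i)\}_{i\le j}$, apply $T$ to the word with letter $i$ at $u_i$ and zeros elsewhere. Let $y(M)$ be the coefficient of the corresponding word on the $v_i$. The map $T$ commutes with permuting the non-zero letters, so this is well defined. It also commutes with replacing letter $j$ by zero and with the transpose of that map. This gives the two sum identities. ∎

**Lemma 6.** *For the subsets $S$ of a finite set, there are measures of mass one on the injections $S\to[2|S|]$ that are compatible under restriction.*

*Proof.* It suffices to prove the following by induction on $j$. If $|H|\ge2j$, compatible measures on the injections from the proper subsets of $[j]$ into $H$ are the marginals of a measure on the injections $[j]\to H$. This is clear for $j\le1$.

Fix $a\in H$. For each $i$, the parts that send $i$ to $a$ form a compatible family on the proper subsets of $[j]-i$. Extend this family inside $H-a$, append $i\mapsto a$, and subtract the resulting marginals. The remaining family avoids $a$.

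Next, append $1\mapsto a$ to its measure on $[j]-1$, and subtract the marginals again. All measures on sets omitting $1$ now vanish. For $b\ne a$, extend the parts with $1\mapsto b$ to a measure $\xi_b$ on the injections $[j]-1\to H\setminus\{a,b\}$. Then
$$\sum_{b\ne a}(\delta_{1\mapsto b}-\delta_{1\mapsto a})\otimes\xi_b$$
has the remaining marginals, where $\delta$ denotes a point mass. ∎

We call these measures *rankings*.

**Routing.** Put $t=2^{\lceil\sqrt{\log_2D}\rceil}$. Start with one node that has $t$ incoming and $t$ outgoing terminal edges. Divide the sources and sinks evenly among them, and route every matched pair through the node.

Refine this network as follows. Replace each node by $t$ middle nodes and one port for each incident edge. Join every incoming port to all middle nodes, and these to every outgoing port. Replace each old edge by $t$ parallel copies. All degrees remain at most $2t$.

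For a terminal edge, divide its fixed group evenly among the copies. For another edge, rank the paths using it, and choose copies by rank modulo $t$. Within a node, rank the paths that share the same entry and exit, and choose middle nodes in the same way. All rankings are independent.

A load bound $\gamma$ becomes $2\gamma/t+2t$. After $\lceil\log_{t/2}(4D)\rceil$ refinements, there are $D^{1+o(1)}$ nodes and all loads are $O(t)$. By Lemma 6, the resulting measures on routings are compatible under deletion of matched pairs.

Give each terminal edge an end vertex. Replace each node by a directed path, attaching the incoming edges first, so that degrees are at most three. Add the edges of a bounded-degree expander, which no route uses, and split the vertices in the same way once more. We obtain a graph $\mathcal N$ with $D^{1+o(1)}$ vertices, maximum degree three and edge expansion bounded away from zero. Its loads are at most $\gamma=D^{o(1)}$.

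Let $b$ assign to each terminal its signed group size, and zero to all other vertices. Then $\sum_vb(v)=D$.

Combining the routings with Lemma 5 gives a measure of mass one on assignments of one path to each source. Its marginals on fewer than $D$ sources are supported on *good* sets of paths, meaning those with distinct sources, distinct sinks and loads at most $\gamma$.

Let $2^a$ be the least power of two above $\gamma$. Let $z_e\in[0,2^a)$ be the number of paths through $e$, reduced modulo $2^a$. By Lucas' theorem, any function of $z_e$ is a polynomial of degree less than $2^a$ in the path indicators.

There is $K_0=D^{1-o(1)}$ with the following property. On any set of at most $K_0$ edges, the marginal of $z$ is supported on vectors whose net outflow $\partial z(v)$ equals $b(v)$ at every vertex whose edges all lie in the set.

To see this, take the indicator of a violating value. Multiply it by the sum of the path indicators at each source and sink in the observed terminal groups. The degree stays below $D$, so by Lemma 5 the expectation is unchanged. The product vanishes on every good set of paths. Good sets are closed under subsets, so its multilinear expansion contains only monomials of bad sets. All of these have expectation zero.

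**The inputs.** Put $q=2D$. For a function $\beta$ on the vertices of $\mathcal N$, form a complex with vertices $(v,e,i)$, where $v$ is incident with $e$ and $i\in\mathbb Z_q$. Join the two copies of each $(e,i)$. At each $v$, add a simplex for every solution of $\partial z(v)=\beta(v)$ modulo $q$.

Give each fibre $(v,e,\cdot)$ its own colour and the directed cycle $i\to i+1$. Remove colours and directions by the usual gadgets, attaching the fibres to a rigid path and replacing each arc by a fixed asymmetric graph.

The complex has $D^{2+o(1)}$ vertices. Replacing each triangle by a new vertex adjacent to its corners gives a graph with $D^{3+o(1)}$ vertices.

In either version, let $G$ and $G'$ correspond to $\beta=0$ and $\beta=b$. An isomorphism would translate the fibres by a vector $g$ with $\partial g=b$. This is impossible, because $D\ne0$ in $\mathbb Z_q$.

**Indistinguishability.** Each vertex involves at most three edges of $\mathcal N$, which we call its *scope*. Choose $K=D^{1-o(1)}$ with $K=o(K_0)$ and $K=o(|\mathcal N|)$. Deleting a set $F$ of at most $K$ edges leaves a giant component containing all but $O(|F|)$ vertices.

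Call an edge vector $g$ over $\mathbb Z_q$ *$F$-valid* if $\partial g-b$ is supported on that component. Translation by $g$ is then a partial isomorphism $\tau_g:G\to G'$ on the vertices with scope in $F$. Adding flows within the giant component shows two facts. A valid vector can be made valid for a larger set without changing it on $F$, and two $F$-valid vectors differ on $F$ by a circulation.

Consider any network of order $k\le K/12$. We show by induction on its layers that $\mathbf v$ and $\tau_g\mathbf v$ have equal colours whenever $g$ is valid for the scope of $\mathbf v$. Choosing one valid vector per scope then shows that the outputs agree.

The statement holds initially and is preserved by rearrangements. For the FWL update, extend $g$ to each possible scope of the new vertex. This gives the required bijection.

For a filter, let $F_0$ be the scope of its parameter tuple, and let $Z$ be the group of circulations vanishing on $F_0$. For $F\supseteq F_0$, let $Y_F$ consist of the restrictions to $F$ of the $F$-valid vectors that agree with $g$ on $F_0$. It is a coset of $Z|_F$.

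For $|F|\le K/2$, we construct measures $T_F$ on $Y_F$ that are compatible under restriction. Each will be a translate of a unit of the group algebra of $Z|_F$.

*In characteristic two*, use the measure on $z$. Its marginal on $F$ is supported on valid restrictions, as we see by also observing all edges of the small components. Add to $z$ a circulation, chosen from $z|_{F_0}$, that makes it agree with $g$ on $F_0$. The resulting marginals have mass one. They are translates of units, because $Z$ is a $2$-group.

*In any other characteristic*, pass to the algebraic closure, which does not change diagrams. For each character $\omega$ of $Z$ that factors through some $Z|_F$ with $|F|\le K/2$, fix one such set $F_\omega$ and some $g_\omega\in Y_{F_\omega}$. Put
$$T_F=\sum_\omega[g_{F,\omega}|_F]\,e_\omega .$$
The sum runs over the characters of $Z|_F$, the $e_\omega$ are their idempotents, and $g_{F,\omega}\in Y_{F\cup F_\omega}$ extends $g_\omega$.

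Two choices of $g_{F,\omega}$ differ by an element of $\ker\omega$. So each term is independent of the choice, and the measures are compatible. Relative to a fixed element of $Y_F$, each idempotent has a root of unity as its coefficient. Thus $T_F$ is a translate of a unit.

Now compute homology with ordered chains, whose generators are tuples of points spanning a simplex. In dimensions at most two, send a generator $\sigma$ to
$$\sum_{y\in Y_F}T_F(y)\,\tau_y\sigma,$$
where $F$ contains $F_0$ and the scope of $\sigma$. Compatibility makes this a well-defined chain map. By induction, it preserves filtration values. It is invertible on the span of the generators with any given scope and filtration value. The two persistence diagrams therefore agree.

Thus no network of order $K/12=D^{1-o(1)}$ separates $G$ from $G'$. Choosing $D$ as large as the vertex budget permits, and padding with isolated vertices, proves both bounds. ∎

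### C.8 Proof of Corollary 1

A persistence diagram is determined by ranks of submatrices of the boundary maps. For a filter, these have the form $\sum_iX_i\otimes A_i$, up to repeated rows and columns. The $X_i$ are fixed matrices on channels, and the $A_i$ are matrices on $O(k)$-tuples defined by colours.

Such ranks are invariant under simultaneous similarity of the $A_i$, so they are linear-algebraic operators. By induction, all network colours are definable with $O(k)$ variables. Proposition 1 and Theorem 1 give the upper bounds.

For the lower bounds, repeat the induction of Section C.7 over formulas in place of layers. On the span of the tuples with scope in $F$, every $\tau_y$ with $y\in Y_F$ intertwines the matrices defined by the subformulas. The invertible map given by the $T_F$ therefore intertwines these matrices globally. Simultaneous similarity descends from the algebraic closure by the Noether–Deuring theorem. Every linear-algebraic operator thus takes the same value on both sides. ∎
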